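\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\1}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathbb{F}_p}
\newcommand{\xave}{x_{\textup{ave}}}
\newcommand{\Ent}{\operatorname{Ent}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The recovery capacity of quantized average consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast deterministic algorithms can restore average consensus after undetected transmission errors, on a known strongly connected network of finite-alphabet channels. Let $T_k$ be the time allowed, after the last error, to regain $k$ bits of accuracy. When all the ratios $T_k/k$ are large, the attainable sequences are described, up to an arbitrarily small relative margin, by $\sum_k 1/T_k\le\gamma$, where $\gamma$ is an explicit partition index of the network. If every agent broadcasts one of $M$ symbols, then $\gamma=\log_2M$ on every graph. The optimal scheme combines zooming with a network code which checks coarse and fine digits with the same symbols.
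\end{abstract}

\section{Introduction}
Agents which communicate over digital links can compute the average of their initial states at exponential speed. Carli, Fagnani, Frasca and Zampieri \cite{CFFZ} obtained this with zooming-in/zooming-out coders, and pointed out a weakness of the method: neighbors must hold identical copies of a coder state, and a transmission failure makes the copies differ. They also asked how performance scales with the number $N$ of agents, and which index of the graph governs it.

We answer these two questions for the problem of recovering from such failures. Symbols may be corrupted, without notice, up to an unknown time. Starting $T_k$ steps later, all the states must stay within $2^{-k}$ of the true average. The algorithms are deterministic, may be designed for the given network, and may use unlimited memory. The relevant index turns out to be
\[
\gamma=\min_{\Pa}\ \frac{\text{total bit rate of the channels joining different classes of }\Pa}{\text{number of classes of }\Pa},
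\]
where $\Pa$ ranges over the partitions of the agents into at least two classes. For strongly connected networks and initial states in $[0,1]$, we prove the following.
\begin{itemize}
\item Nondecreasing times $T_k\ge Lk$ are attainable if $\sum_k1/T_k\le(1-\delta)\gamma$, and are not if $\sum_k1/T_k\ge(1+\delta)\gamma$. Here $\delta>0$ is arbitrarily small and $L$ depends on $\delta$ and on the network (Theorem~\ref{th:capacity}).
\item If each agent broadcasts one of $M$ symbols, as in \cite{CFFZ}, then $\gamma=\log_2M$. In this case it is enough that $T_k\ge L(k+D\log_2(NM))/\log_2M$, where $D$ is the diameter and $L$ depends on $\delta$ \emph{only} (Theorem~\ref{th:scal}). The graph thus enters only through an additive latency.
\item If at most $H$ steps can be faulty, the best exponential rate of recovery with a fixed prefactor is $(\gamma+o(1))/\ln H$ bits per step, as $H\to\infty$ on a fixed network (Theorem~\ref{th:exp}).
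\end{itemize}
The main difficulty is to attain $\gamma$. Certifying each block of digits separately is not enough: on a long directed ring this wastes about one third of the data rate, whatever certificates are used (Proposition~\ref{prop:ring}). In our scheme, the symbols which certify a coarse block of the sum also certify that the agents agree on a much finer block.

\subsection{Related works}
Zooming quantizers were introduced in \cite{BL}. For consensus over reliable channels, one bit per step suffices for exponential convergence on undirected graphs \cite{LFXZ}, and zooming coordinated over a whole directed network is used in \cite{Framing}. Mismatched coder states are studied in \cite{KN} for a single control loop. For random noise, algorithms follow from \cite{RS,CCFG} and lower bounds are given in \cite{XR}. These results count time from a correct initialization. For error-free computation of a sum at all nodes, \cite{ZS} gives cut-set and tree-packing bounds. None of these works determines the speed of recovery from an arbitrary loss of synchrony.

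Our necessary condition combines two known ideas: the cut-and-paste argument of communication complexity \cite{Yao}, and the entropy inequality behind priority encoding and harmonic broadcasting \cite{PET,ES}, of which Lemma~\ref{lem:harm} is a variant. The algorithm follows the principle of local checking and global reset \cite{APVD}, with certificates as in \cite{KKP}. It uses generic linear and convolutional network codes \cite{KM}, an orientation theorem for hypergraphs \cite{FKK}, and a schedule related to windows scheduling \cite{BNL}. To our knowledge, the exact threshold, its uniformity in $N$, and the sharing of symbols between scales are new.

\subsection{Outline}
Section~\ref{sec:problem} defines the problem and the index. Section~\ref{sec:schemes} proves a bound valid for all algorithms. Section~\ref{sec:algo} contains the matching algorithm and the main theorems. Section~\ref{sec:examples} discusses examples, and Section~\ref{sec:outro} lists open questions.

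\section{Average consensus}\label{sec:problem}
Let $V=\{1,\dots,N\}$, with $N\ge2$, be a set of agents with dynamics
\[
x_v(t+1)=x_v(t)+u_v(t),\qquad t=0,1,\dots
\]
We assume $x(0)\in[0,1]^N$ and write $\xave=N^{-1}\sum_vx_v(0)$. The inputs $u_v$ have to drive $x(t)$ to $\xave\1$, where $\1$ is the vector of ones.

\subsection{Quantization and faults}
A \emph{network} is a finite set $\C$ of channels. A channel $e$ has a sender, a nonempty set of other agents as receivers, and an alphabet of finite size $M_e\ge2$. Its rate is $R_e=\log_2M_e$. The sender and the receivers are the \emph{members} of $e$, and we write $v\in e$ for them. Let $\G$ be the directed graph with an arc from each sender to each of its receivers. We always assume that $\G$ is strongly connected, and denote its diameter by $D$. In a \emph{broadcast network} every agent is the sender of exactly one channel, and all the alphabets have the same size $M$.

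An \emph{algorithm} is any deterministic rule of the following kind. The symbols sent by $v$ at step $t$ are functions of $t$, of $x_v(0)$, and of the symbols received by $v$ before step $t$. The input $u_v(t)$ may also depend on the symbols received at step $t$. The coders with memory of \cite{CFFZ} are a special case.

A step is \emph{faulty} if some receiver obtains a symbol of the alphabet different from the one sent. The wrong symbols are arbitrary, may differ among receivers, and are not signalled. A run is \emph{clean from $\tau$} if no step $t\ge\tau$ is faulty.

\begin{definition}[Recovery times]\label{def:rec}
Let $T_1\le T_2\le\cdots$ be positive integers. An algorithm \emph{attains} $(T_k)$ if, for all $x(0)\in[0,1]^N$, all $\tau\ge0$, all runs clean from $\tau$, and all $k\ge1$,
\[
\|x(t)-\xave\1\|_\infty\le2^{-k}\qquad\forall\,t\ge\tau+T_k .
\]
The sequence is \emph{attainable} if some algorithm attains it.
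\end{definition}

\begin{definition}[Partition index]
For a partition $\Pa$ of $V$, let $\C(\Pa)$ be the set of channels with members in at least two classes. The \emph{partition index} of the network is
\[
\gamma=\min_{|\Pa|\ge2}\ \frac1{|\Pa|}\sum_{e\in\C(\Pa)}R_e .
\]
\end{definition}
By strong connectivity, every class contains the sender of a channel of $\C(\Pa)$. Hence $|\C(\Pa)|\ge|\Pa|$ and $\gamma\ge1$. In a broadcast network the partition into singletons has $|\C(\Pa)|=|\Pa|$, so that $\gamma=\log_2M$.

\section{Encoding-decoding schemes}\label{sec:schemes}
In this section we fix an algorithm which attains $(T_k)$. Since the agents never know whether a fault has just occurred, they must keep repeating information on their initial states.

\begin{lemma}[Windows determine the data]\label{lem:window}
Let $|\Pa|\ge2$. Suppose that the fault-free runs from $\theta,\theta'\in[0,1]^N$ carry the same symbols on $\C(\Pa)$ at the steps $\tau,\dots,\tau+T_k-1$. Then
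\[
\Big|\sum_{v\in S}(\theta_v-\theta'_v)\Big|\le2N\,2^{-k}\qquad\forall\,S\in\Pa .
\]
\end{lemma}
\begin{proof}
Call the \emph{reference run} of an agent the run from $\theta'$ if the agent is in $S$, and the run from $\theta$ otherwise. Build a third run, clean from $\tau$, in which every agent has the initial state of its reference run and, before $\tau$, receives the symbols of its reference run.

By induction on time, every agent follows its reference run through step $\tau+T_k-1$. Indeed, at the steps of the window a channel of $\C(\Pa)$ carries the symbol common to both runs, while the members of any other channel share their reference run. Hence, at time $\tau+T_k$, an agent outside $S$ has the same state in the third run and in the run from $\theta$. This state is within $2^{-k}$ of both averages, and the claim follows.
\end{proof}

We write $\Ent$ for Shannon entropy in bits.

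\begin{lemma}[Harmonic inequality]\label{lem:harm}
Let $X_1,\dots,X_m$ be independent finite random variables, each of entropy $\ell$. Let $Y(0),\dots,Y(H-1)$ be functions of them, each of entropy at most $R$. Let $1\le n_1\le\dots\le n_m\le H$ be integers, and suppose that $X_j$ is a function of $(Y(\tau),\dots,Y(\tau+n_j-1))$ whenever $0\le\tau\le H-n_j$. Then
\[
\ell\sum_{j=1}^m\Big(\frac1{n_j}-\frac1H\Big)\le R .
\]
\end{lemma}
\begin{proof}
Read the argument of $Y$ modulo $H$, and define
\[
f_j(n)=\frac1H\sum_{\tau=0}^{H-1}\Ent\big(Y(\tau),\dots,Y(\tau+n-1)\mid X_1,\dots,X_j\big).
\]
By the chain rule, $f_j(n+1)-f_j(n)$ is the average over $\tau$ of
\[
\Ent\big(Y(\tau)\mid Y(\tau-n),\dots,Y(\tau-1),X_1,\dots,X_j\big),
\]
which is nonincreasing in $n$. Since $f_j(0)=0$, the ratio $f_j(n)/n$ is nonincreasing too.

The difference $f_{j-1}(n_j)-f_j(n_j)$ is the average mutual information between $X_j$ and a window of length $n_j$, given $X_1,\dots,X_{j-1}$. At least $H-n_j$ windows determine $X_j$, so this difference is at least $(1-n_j/H)\ell$. With $n_0=1$ we get
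\[
\frac{f_{j-1}(n_{j-1})}{n_{j-1}}-\frac{f_j(n_j)}{n_j}\ge\ell\Big(\frac1{n_j}-\frac1H\Big).
\]
It remains to sum over $j$ and use $f_0(1)\le R$.
\end{proof}

\begin{theorem}[Necessary condition]\label{th:nec}
Let $\kappa=\lceil\log_2(2N)\rceil$. If $(T_k)$ is attainable, then for every integer $b\ge2$
\[
\sum_{k\ge b+\kappa}\frac1{T_k}\le\frac b{b-1}\,\gamma .
\]
\end{theorem}
\begin{proof}
Take a partition $\Pa$ which realizes $\gamma$, and choose one agent in each class. Give each chosen agent the initial state $\sum_{j=1}^mX_{v,j}2^{-jb}$, with the $X_{v,j}$ independent and uniform on $\{0,2,4,\dots,2^b-2\}$. Give the other agents the state $0$. The vector $X_j=(X_{v,j})_v$ has entropy $(b-1)|\Pa|$. Let $Y(t)$ collect the symbols sent on $\C(\Pa)$ at step $t$ of the fault-free run. Its entropy is at most $\gamma|\Pa|$.

Two numbers of the above form which differ in one of their first $j$ digits differ by more than $2^{-jb}$. Since $2N2^{-jb-\kappa}\le2^{-jb}$, Lemma~\ref{lem:window} shows that every window of length $T_{jb+\kappa}$ determines $X_j$. Lemma~\ref{lem:harm} gives
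\begin{equation}\label{eq:finite}
(b-1)\sum_{j=1}^m\Big(\frac1{T_{jb+\kappa}}-\frac1H\Big)\le\gamma\qquad\text{whenever }T_{mb+\kappa}\le H.
\end{equation}
Let $H\to\infty$ and then $m\to\infty$. The claim follows because $b/T_{jb+\kappa}$ bounds the sum of $1/T_k$ over $jb+\kappa\le k<(j+1)b+\kappa$.
\end{proof}

\begin{remark}[Finitely many faults]\label{rem:finite}
The proof of \eqref{eq:finite} only uses runs with at most $H$ faulty steps. Hence \eqref{eq:finite} remains true if Definition~\ref{def:rec} is imposed on these runs only.
\end{remark}

\section{Zooming-in zooming-out strategy with checks}\label{sec:algo}
The agents will compute the sum of their initial states one block of digits at a time. Most of the data rate will be spent on checking old blocks, and a failed check will restart the computation.

Two things have to be checked for a block with entries $d_v$: that the agents hold the same value $\sigma$ for its sum, and that this value is right. Consider a directed ring, and put on the arc leaving $v$ a word $y_v$ with $y_v-y_{v-1}=Nd_v-\sigma$. These local equations prove that a common value $\sigma$ is right, and repeating the words will use up the whole data rate. However, the equations are unchanged when a constant is added to all the words. Between two repetitions, we let each agent add to its copies of the words its own value for the sum of a \emph{finer} block. If the copies still match, the agents agree on that block, and no further symbol has been sent. We first extend this construction to all networks.

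\subsection{Checking codes}
Let $r,\beta$ be positive integers, let $q=2^\beta$, and let $p$ be a prime with $Nq<p\le2Nq$. A \emph{block} is an element of $\{0,\dots,q-1\}^r$, and contains $\mu=r\beta$ bits. We identify blocks, and sums of $N$ blocks, with elements of $\F^r$.

\begin{definition}[Checking code]
A \emph{checking code} consists of finite $\F$-vector spaces $\Y_e$, linear maps $c_e:\F^r\to\Y_e$, and linear maps $A_v:\prod_{e\in\C}\Y_e\to\F^r$. We require that $A_vy$ depend only on the $y_e$ with $v\in e$, and that
\begin{itemize}
\item[(C1)] $\sum_vA_v=0$;
\item[(C2)] $A_v\big((c_e\sigma)_e\big)=0$ for all $v$ and all $\sigma\in\F^r$;
\item[(C3)] if $c_e\sigma_v=c_e\sigma_w$ for all $e$ and all $v,w\in e$, then $\sigma_1=\dots=\sigma_N$.
\end{itemize}
The code has \emph{slot length} $s$ if $|\Y_e|\le M_e^s$ for all $e$. It has \emph{set-up time} $a$ if some protocol does the following in $a$ fault-free steps. Each agent $v$ starts with a block $d_v$. It ends with $\sigma=\sum_wd_w$ and with the components $y_e$, for $v\in e$, of one common solution $y$ of
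\begin{equation}\label{eq:cert}
A_wy=Nd_w-\sigma\qquad\forall\,w\in V.
\end{equation}
\end{definition}

The agents can compute the OR of $N$ local bits in $D$ steps, by flooding. In the same time, any agent can deliver one bit to all the others.

We need the following theorem of Frank, Kir\'aly and Kir\'aly \cite[Corollary~3.5]{FKK}; see also \cite[Theorem~5]{MPS}. \emph{Let $\W$ be a finite multiset of subsets of $V$. Suppose that, for every partition with $|\Pa|\ge2$, at least $r|\Pa|$ elements of $\W$ meet two or more classes. Then one can choose $o(f)\in f$ for all $f\in\W$ so that, for every nonempty $X\subsetneq V$, at least $r$ elements $f$ satisfy $o(f)\in X$ and $f\not\subseteq X$.}

\begin{lemma}[Codes for general networks]\label{lem:code}
For every network and every $\eta\in\,]0,1[$, there is a checking code with finite set-up time and $\mu/s\ge(1-\eta)\gamma$.
\end{lemma}
\begin{proof}
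Choose an integer $\nu$ such that $r=\lfloor\nu\gamma\rfloor-|\C|$ exceeds $(1-\eta)\nu\gamma$. Split each channel $e$ into $\lfloor\nu R_e\rfloor$ \emph{wires}, with the same members as $e$, and let $\Y_e$ have one coordinate in $\F$ per wire. We can take $s=\lceil\nu\log_2p\rceil$. Since $\mu/s\to r/\nu$ as $\beta\to\infty$, the bound on $\mu/s$ holds for large $\beta$.

The multiset $\W$ of wires has at least $\nu\gamma|\Pa|-|\C|\ge r|\Pa|$ elements meeting two or more classes of $\Pa$. Choose $o(f)$ as in the quoted theorem and call it the \emph{owner} of $f$. The owner need not be the sender. Consider matrices $F\in\F^{\W\times\W}$, $B_v\in\F^{\W\times r}$ and $C_v\in\F^{r\times\W}$ with the following supports:
\begin{itemize}
\item $F_{ff'}=0$ unless $o(f)\in f'$;
\item row $f$ of $B_v$ is zero unless $o(f)=v$;
\item column $f$ of $C_v$ is zero unless $v\in f$.
\end{itemize}
We claim that, for large $p$, they can be chosen so that $\Gamma=(I-F)^{-1}$ exists and $C_w\Gamma B_v$ is invertible for all $v\ne w$.

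Form a flow network with an arc of capacity $1$ from $o(f)$ to each wire $f$, and arcs of infinite capacity from $f$ to its members. Every cut between $v$ and $w$ has capacity at least $r$, so there are $r$ simple paths from $v$ to $w$ with no wire in common. If the $j$-th path has wires $f_1,\dots,f_n$, set
\[
(B_v)_{f_1j}=F_{f_2f_1}=\dots=F_{f_nf_{n-1}}=(C_w)_{jf_n}=1,
\]
and set all other entries to zero. Then $F$ is nilpotent and $C_w\Gamma B_v=I$. Thus
\[
\det(I-F)\,\det\big(C_w\operatorname{adj}(I-F)B_v\big)
\]
is a nonzero polynomial in the allowed entries. The product of these polynomials over all pairs has degree bounded independently of $p$. It takes a nonzero value when $p$ exceeds this degree, which proves the claim.

Let $\Pi_v$ be the coordinate projection on the wires owned by $v$, and put
\[
c=\Gamma B_1,\qquad \ell=C_1\Gamma,\qquad
A_v=\begin{cases}\ell\,\Pi_v(I-F)&v\ne1,\\ \ell\,\Pi_1(I-F)-C_1&v=1.\end{cases}
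\]
Let $c_e$ consist of the rows of $c$ indexed by the wires of $e$. By the support conditions, $A_v$ involves only wires containing $v$. Since $\ell(I-F)=C_1$, (C1) holds. For $v\ne1$ we have $A_vc=\ell\,\Pi_vB_1=0$, and then (C1) gives $A_1c=0$. This is (C2).

Under the hypothesis of (C3), let $y_e$ be the common value of $c_e\sigma_v$ for $v\in e$. For a wire $f$ owned by $v$,
\[
((I-F)y)_f=((I-F)c\,\sigma_v)_f=(B_1\sigma_v)_f=(B_1\sigma_1)_f ,
\]
where the last equality holds because row $f$ of $B_1$ vanishes if $v\ne1$. Hence $y=c\sigma_1$. For $v\neq1$ we obtain $C_vc\,\sigma_v=C_vy=C_vc\,\sigma_1$, and $C_vc$ is invertible. This proves (C3).

Finally,
\[
y=\Gamma\sum_{v\ne1}B_v(\ell B_v)^{-1}(Nd_v-\sigma)
\]
satisfies \eqref{eq:cert} for $w\ne1$, and then for $w=1$ by (C1). For the set-up, all the blocks are flooded in $N\mu D$ steps and every agent evaluates this formula.
\end{proof}

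In a broadcast network the set-up can be done in three slots, without collecting the data.

\begin{lemma}[Codes for broadcast networks]\label{lem:bcode}
Let $\eta\in\,]0,1[$ and $\nu=\lceil2/\eta\rceil$. Every broadcast network has a checking code with
\[
\mu=\nu^2D\lceil\log_2(2NM)\rceil,\qquad \mu/s\ge(1-\eta)\log_2M,\qquad a=3s,\qquad D\le s .
\]
\end{lemma}
\begin{proof}
Take $r=\nu D$ and $\beta=\nu\lceil\log_2(2NM)\rceil$. A \emph{round} of $\lceil\log_Mp\rceil$ steps lets every agent broadcast one element of $\F$. Let a slot consist of $r+D$ rounds. Since $\lceil\log_Mp\rceil\log_2M\le\beta+\log_2(2NM)$, we have
\[
\mu/s\ge\Big(\frac\nu{\nu+1}\Big)^2\log_2M\ge(1-\eta)\log_2M .
\]

Index the channels by their senders. Let each $\Y_v$ be the ring $\F[\zeta]/(\zeta^{r+D})$, and identify $\F^r$ with the polynomials of degree less than $r$. Take $F\in\F^{N\times N}$ with $F_{vw}=0$ unless $\G$ has an arc from $w$ to $v$, and set
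\[
\Gamma=(I-\zeta F)^{-1}=\sum_n\zeta^nF^n,\qquad c_v=\Gamma_{v1},\qquad \ell_v=\Gamma_{1v}.
\]
If $n$ is the distance from $1$ to $v$, then $(F^n)_{v1}$ is a nonzero polynomial of degree $n\le D$ in the allowed entries. The same holds for $(F^n)_{1v}$, with $n$ the distance from $v$ to $1$. Since $p>2N^2>2ND$, we can choose $F$ so that none of these polynomials vanishes. Then each $c_v$ and each $\ell_v$ is a unit times $\zeta^n$ for some $n\le D$.

The map of channel $v$ is multiplication by $c_v$. It is injective on $\F^r$, so (C3) follows from connectivity. Let $A_vy$ be the vector of the coefficients of $\zeta^D,\dots,\zeta^{D+r-1}$ in
\[
\ell_v\,((I-\zeta F)y)_v\quad(v\ne1),\qquad\quad \ell_1\,((I-\zeta F)y)_1-y_1\quad(v=1).
\]
These expressions sum to zero, which gives (C1). Since $(I-\zeta F)c$ is the first unit vector, (C2) holds for $v\ne1$, and hence for $v=1$.

The set-up uses shortest-path trees to and from agent $1$. In the first slot, an agent at depth $j\ge1$ of the inward tree broadcasts coordinate $l$ of the sum over its subtree in round $l+D-j$. In the second slot, an agent at depth $j$ of the outward tree broadcasts coordinate $l$ of $\sigma$ in round $l+j$. Each $v\ne1$ then chooses $z_v$ with $\ell_vz_v=\zeta^D(Nd_v-\sigma)$, and $z_1=0$. The solution of $y=\zeta Fy+z$ satisfies \eqref{eq:cert} for $w\ne1$, and then for $w=1$ by (C1). Each coefficient of $y_v$ is determined by $z_v$ and by the preceding coefficient at the in-neighbors of $v$. So the agents compute and broadcast $y$ during the third slot.
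\end{proof}

\subsection{Scheduling the checks}
Slot number $n$ will repeat the words of a \emph{host} block $h(n)$, to which a \emph{guest} block $g(n)$ is then added. Block $0$ is a dummy block, equal to zero. The host must recur soon enough for the guest to meet its deadline.

\begin{lemma}[Schedule]\label{lem:sched}
For every $\eta\in\,]0,1/10[$ there is $\Lambda$, depending only on $\eta$, with the following property. Let $\Delta_1\le\Delta_2\le\cdots$ be real numbers with $\Delta_i\ge\Lambda i$ and $\sum_i1/\Delta_i\le1-5\eta$. Then there are $h,g:\mathbb Z_{\ge0}\to\mathbb Z_{\ge0}$ such that, for all $i\ge1$, every set of at least $\Delta_i$ consecutive slots contains
\begin{itemize}
\item[(a)] a slot $n$ with $h(n)=i$;
\item[(b)] two slots $n<n'$ with $g(n)=i$ and $h(n)=h(n')<i$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\omega_n\in[0,1[$ be the van der Corput sequence, obtained by reflecting the binary digits of $n$ about the binary point. The $2^l$ consecutive indices starting at a multiple of $2^l$ give $2^l$ points with spacing $2^{-l}$. Any $n$ consecutive indices split into at most $2\log_2n+2$ such sets. Hence any $n$ consecutive terms visit an interval $I\subseteq[0,1[$ at least
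\begin{equation}\label{eq:disc}
n|I|-2\log_2n-2
\end{equation}
times.

For $j\ge1$ let $\alpha_j=\Lambda(1+\eta)^{j-1}$ and $U_j=\{i:\alpha_j\le\Delta_i<\alpha_{j+1}\}$. Put
\[
n_j=\lfloor(1-\eta)\alpha_j\rfloor,\qquad \lambda_j=\frac{|U_j|+2\log_2\alpha_j+2}{n_j}.
\]
For large $\Lambda$ we have $n_j\ge(1-2\eta)\alpha_j$, and so
\[
\sum_j\frac{|U_j|}{n_j}\le\frac{(1+\eta)(1-5\eta)}{1-2\eta}\le1-2\eta .
\]
The remaining part of $\sum_j\lambda_j$ tends to zero as $\Lambda\to\infty$, so we may assume $\sum_j\lambda_j\le1-\eta$. Since $|U_j|\le\alpha_{j+1}/\Lambda$, the number $\lambda^*=\sup_j\lambda_j$ also tends to zero, uniformly in the sequence $(\Delta_i)$.

Let $I_0=[0,\eta[$, and place after it consecutive half-open intervals $I_1,I_2,\dots$ of lengths $\lambda_1,\lambda_2,\dots$. For each nonempty $U_j$, let $h$ run cyclically through $U_j$ on the slots with $\omega_n\in I_j$, and let $g$ run cyclically through $U_j$ on the slots with $\omega_n+\eta\in I_j$. All other values of $h$ and $g$ are $0$. By \eqref{eq:disc}, any $n_j$ consecutive slots contain every $i\in U_j$ both as a host and as a guest. This proves (a).

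For (b), let $i\in U_j$ and take a slot $n$ with $g(n)=i$ among the first $n_j$ of the given slots. As $n_j+\lfloor\eta\alpha_j\rfloor\le\Delta_i$, it suffices to show that $h(n)<i$ and that $h(n)$ recurs within the next $\lfloor\eta\alpha_j\rfloor$ slots. If $h(n)=0$, this follows for large $\Lambda$ from \eqref{eq:disc} applied to $I_0$.

Otherwise $\omega_n\in I_{j'}$ and $h(n)\in U_{j'}$, with $1\le j'\le j$. Since $\omega_n+\eta\in I_j$, we have $(j-j'+1)\lambda^*\ge\eta$. For large $\Lambda$ this gives
\[
\alpha_{j'}/\alpha_j\le(1+\eta)^{1-\eta/\lambda^*}\le\eta .
\]
Thus $j'<j$, so that $h(n)<i$, and $h(n)$ recurs within $n_{j'}\le\lfloor\eta\alpha_j\rfloor$ slots.
\end{proof}

\subsection{The algorithm}
Fix $\eta$, a checking code, and a schedule $(h,g)$. Time is divided into \emph{frames} of
\[
\Theta=a+Js+D\quad\text{steps},\qquad\text{where}\quad J=\Big\lceil\frac{a+D}{\eta s}\Big\rceil .
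\]
Each frame contains $J$ slots, and slots are numbered consecutively across frames. Agent $v$ fixes an expansion of its initial state into blocks $d_{v,1},d_{v,2},\dots$, namely
\[
x_v(0)=\sum_{i\ge1}\sum_{l=1}^r(d_{v,i})_l\;q^{-(i-1)r-l}.
\]
It keeps the following registers:
\begin{itemize}
\item a pointer $\pi_v\ge1$, initially $1$;
\item for $i\ge1$, an estimate $\sigma_{v,i}\in\{0,\dots,N(q-1)\}^r$ of $\sum_wd_{w,i}$, initially $0$;
\item for $i\ge0$, a family $y_{v,i}$ containing one word of $\Y_e$ for each channel $e$ of which $v$ is a member, initially $0$.
\end{itemize}
We set $d_{v,0}=\sigma_{v,0}=0$. At every step the input $u_v$ moves the state to
\begin{equation}\label{eq:output}
\frac1N\sum_{i\ge1}\sum_{l=1}^r(\sigma_{v,i})_l\;q^{-(i-1)r-l}\ \in[0,1].
\end{equation}
A frame has three phases. Any value which a fault puts outside its range is replaced by zero.
\begin{description}
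\item[Zooming in.] The agents run the set-up, agent $v$ using the block $d_{v,\pi_v}$. Agent $v$ stores the results in $\sigma_{v,\pi_v}$ and $y_{v,\pi_v}$, and then increases $\pi_v$ by one.
\item[Checking.] Consider a slot with host $h$ and guest $g$. An agent with $\pi_v\le h$ sends zeros and does nothing else. Any other agent sends, on each channel of which it is the sender, the corresponding word of $y_{v,h}$. It \emph{objects} if a received word differs from its own copy in $y_{v,h}$, or if
\[
A_vy_{v,h}\ne Nd_{v,h}-\sigma_{v,h}.
\]
Then, provided $g<\pi_v$, it adds $c_e\sigma_{v,g}$ to the word of $y_{v,h}$ on each of its channels $e$, both outgoing and incoming.
\item[Zooming out.] The agents flood the OR of the objections raised in this frame. An agent which obtains $1$ sets $\pi_v=1$ and $y_{v,0}=0$. It keeps its estimates.
\end{description}

\begin{lemma}[Recovery]\label{lem:rec}
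For every $\eta\in\,]0,1/10[$ there is $L_0$, depending only on $\eta$, with the following property. If a nondecreasing integer sequence satisfies
\[
T_k\ge L_0\Theta\lceil k/\mu\rceil\quad\forall\,k,\qquad\quad \sum_k\frac1{T_k}\le(1-8\eta)\frac\mu s ,
\]
then the algorithm attains it for a suitable schedule.
\end{lemma}
\begin{proof}
Take $L_0=\max\{2\Lambda,4/\eta\}$, and put
\[
S_i=T_{(i-1)\mu+1}\ge L_0\Theta i,\qquad \Delta_i=(1-\eta)JS_i/\Theta .
\]
Then $\Delta_i\ge\Lambda i$ and $1/\Delta_1\le\eta$. By monotonicity, $\sum_{i\ge2}1/S_i\le\mu^{-1}\sum_k1/T_k$. As $\Theta\le(1+\eta)Js$,
\[
\sum_i\frac1{\Delta_i}\le\eta+\frac{(1+\eta)(1-8\eta)}{1-\eta}\le1-5\eta .
\]
We use the schedule of Lemma~\ref{lem:sched}.

Consider a run clean from $\tau$. Number the frames $1,2,\dots$, starting with the first one which begins at or after $\tau$. In each of them either all the agents zoom out or none does, and the latter happens exactly when nobody objects. Say that block $i$ is \emph{right} if $\sigma_{v,i}=\sum_wd_{w,i}$ for all $v$. With $\phi_i=\lceil\Delta_i/J\rceil$, we claim that
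\begin{equation}\label{eq:claim}
\text{block $i$ is right at all times after frame $2i+\phi_i$.}
\end{equation}

First suppose that some frame $f\ge1$ ends with a zoom out. All pointers are then $1$, and all $y_{v,0}$ are $0$. The following properties hold from then on, by induction. The pointers are equal. Every block $h$ below the pointer is right, and the $y_{v,h}$ are the restrictions of one solution of \eqref{eq:cert} for that block. Indeed, the set-up establishes this for each new block. An addition preserves it by (C2), because a guest which is added lies below the pointer and is right. Consequently nobody objects again, and block $i$ is right at all times after frame $f+i$. Moreover, every estimate written after frame $f$ is correct. This proves \eqref{eq:claim} if a zoom out occurs in the frames $1,\dots,i+\phi_i$.

Now suppose that none occurs in these frames. After frame $i$ all the pointers exceed $i$. During the next $\phi_i$ frames, for each $h\le i$, the estimates $\sigma_{v,h}$ are therefore constant, every agent takes part in the slots with host $h$, and $y_{v,h}$ changes only through the additions in those slots. These frames contain at least $\Delta_i$ slots.

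Take $n<n'$ as in Lemma~\ref{lem:sched}(b), with $n'$ the first slot after $n$ having the same host. In both slots nobody objects, so the members of each channel $e$ hold the same word. Between the two comparisons agent $v$ has added exactly $c_e\sigma_{v,i}$ to its copy. By (C3), all the $\sigma_{v,i}$ equal one value $\sigma$.

Next take a slot with host $i$. Nobody objects, so the $y_{v,i}$ are restrictions of one vector $y$, and $A_vy=Nd_{v,i}-\sigma$ for all $v$. Summing and using (C1) gives $N(\sum_vd_{v,i}-\sigma)=0$ in $\F^r$. Since $p>Nq$, block $i$ is right. It can be rewritten only after a zoom out, and then correctly. This completes the proof of \eqref{eq:claim}.

Frame $2i+\phi_i$ is completed by time
\[
\tau+(2i+\phi_i+1)\Theta\le\tau+4i\Theta+(1-\eta)S_i\le\tau+S_i .
\]
Given $k$, let $i=\lceil k/\mu\rceil$, so that $S_1\le\dots\le S_i\le T_k$. From time $\tau+T_k$ on, the first $i$ blocks are right. The other blocks contribute a number in $[0,2^{-i\mu}]$ both to \eqref{eq:output} and to $\xave$. The error is thus at most $2^{-i\mu}\le2^{-k}$.
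\end{proof}

\begin{remark}[Memory faults]
The proof makes no assumption on the registers at time $\tau$. The same recovery times therefore hold after an arbitrary corruption of the registers, as long as every agent retains its initial state and the step count.
\end{remark}

\subsection{Main results}
The two bounds can now be matched.

\begin{theorem}[Recovery capacity]\label{th:capacity}
For every strongly connected network and every $\delta\in\,]0,1[$ there is $L$ such that, for all nondecreasing integer sequences with $T_k\ge Lk$:
\begin{itemize}
\item[(i)] if $\sum_k1/T_k\le(1-\delta)\gamma$, then $(T_k)$ is attainable;
\item[(ii)] if $\sum_k1/T_k\ge(1+\delta)\gamma$, then $(T_k)$ is not attainable.
\end{itemize}
\end{theorem}
\begin{proof}
For (i), take $\eta=\delta/10$ and the code of Lemma~\ref{lem:code}. Then $(1-8\eta)\mu/s\ge(1-\delta)\gamma$, and Lemma~\ref{lem:rec} applies if $L\ge L_0\Theta$.

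For (ii), choose $b$ with $1/(b-1)\le\delta/2$. By Theorem~\ref{th:nec}, every attainable sequence satisfies
\begin{equation}\label{eq:total}
\sum_k\frac1{T_k}\le\Big(1+\frac\delta2\Big)\gamma+\frac{b+\kappa}{T_1}.
\end{equation}
The last term is less than $\delta\gamma/2$ if $L$ is large.
\end{proof}
The hypothesis $T_k\ge Lk$ restricts only finitely many terms, because $k/T_k\to0$ for every nondecreasing sequence with summable reciprocals. For broadcast networks its dependence on the graph can be made explicit.

\begin{theorem}[Scalability]\label{th:scal}
For every $\delta\in\,]0,1[$ there is $L$, depending only on $\delta$, such that on every strongly connected broadcast network statements (i) and (ii) hold, with $\gamma=\log_2M$, for all nondecreasing integer sequences with
\[
T_k\ge L\,\frac{k+D\log_2(NM)}{\log_2M}\qquad\forall\,k .
\]
\end{theorem}
\begin{proof}
Take $\eta=\delta/10$ and the code of Lemma~\ref{lem:bcode}. Then $\Theta\le(5+4/\eta)s$, so that
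\[
\Theta\lceil k/\mu\rceil\le\frac{5+4/\eta}{1-\eta}\cdot\frac{k+\mu}{\log_2M},\qquad\quad \mu\le2\nu^2D\log_2(NM).
\]
Lemma~\ref{lem:rec} gives (i), with $L$ depending only on $\delta$. Since $\kappa\le2\log_2(NM)$, the last term of \eqref{eq:total} is at most $(b+2)\gamma/L$, which gives (ii).
\end{proof}

The same index gives the best \emph{exponential} rate when the number of faults is bounded. Fix a constant $C\ge2$. Let $E_H$ be the supremum of the numbers $E$ for which some algorithm, possibly depending on $H$, guarantees
\begin{equation}\label{eq:exp}
\|x(t)-\xave\1\|_\infty\le C\,2^{-E(t-\tau)}\qquad\forall\,t\ge\tau
\end{equation}
for all $x(0)\in[0,1]^N$, all $\tau$, and all runs which are clean from $\tau$ and have at most $H$ faulty steps.

\begin{theorem}[Exponential rate]\label{th:exp}
For every fixed strongly connected network and every fixed $C\ge2$,
\[
\lim_{H\to\infty}E_H\ln H=\gamma .
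\]
\end{theorem}
\begin{proof}
Let $E=\gamma'/\ln H$, with $\gamma'>0$ fixed.

Suppose that \eqref{eq:exp} can be guaranteed for arbitrarily large $H$. By Remark~\ref{rem:finite}, inequality \eqref{eq:finite} holds with $T_k=\lceil(k+\log_2C)/E\rceil$. Put $c=\kappa+\log_2C+1$. For $E\le1$ we have $T_{jb+\kappa}\le(jb+c)/E$, so we may take $m=\lfloor(EH-c)/b\rfloor$. Then
\[
\gamma\ge(b-1)\Big(E\sum_{j=1}^m\frac1{jb+c}-\frac Eb\Big).
\]
Since $\ln m\sim\ln H$, the right side tends to $(1-1/b)\gamma'$. As $b$ is arbitrary, $\gamma'\le\gamma$.

Conversely, let $\gamma'<\gamma$ and choose an integer $\nu$ with $\gamma'<(1-1/\nu)\gamma$. We interleave two algorithms, giving every $\nu$-th step to the second one.

The first algorithm is the one of Theorem~\ref{th:capacity}(i), for
\[
T_k=\lfloor(1-1/\nu)k/E\rfloor-1\quad(k\le H),\qquad T_k=\lceil(k/H)^2T_H\rceil\quad(k>H).
\]
The theorem applies for large $H$, because $\inf_kT_k/k\to\infty$ and $\sum_k1/T_k\to\gamma'/(1-1/\nu)<\gamma$.

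The second algorithm uses a binary code with $2^H$ words, length $10H$, and minimum distance greater than $2H$, which exists by the Gilbert--Varshamov bound. In each stage of $10N^2H$ of its steps, the next $H$ bits of every initial state are relayed to all agents, one hop at a time, with decoding at each hop. No decoding fails, since there are at most $H$ faulty steps. With $\varepsilon=1/(10\nu N^2)$, its estimates have error at most $2^{-H\lfloor\varepsilon t/H\rfloor}$ at time $t$.

Let $H$ be so large that $E\le\varepsilon/2$. For $t\ge H/\varepsilon$ the states are set to the estimates of the second algorithm, whose error is at most $2^{-\varepsilon t/2}\le2^{-E(t-\tau)}$. For $t<H/\varepsilon$ they are set to those of the first. In that case $k=\lfloor E(t-\tau)\rfloor\le H$. If $k=0$, the error is at most $1$. If $k\ge1$, the first algorithm has had at least $(1-1/\nu)k/E-1\ge T_k$ steps since $\tau$. In both cases the error is at most $2^{-k}\le2\cdot2^{-E(t-\tau)}$.
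\end{proof}

\section{Examples}\label{sec:examples}
The zooming coder of \cite{CFFZ} broadcasts one of $m+2$ symbols. With this alphabet $\gamma=\log_2(m+2)$ on a ring, on any connected sample of a random geometric graph, and on the complete graph. The spectrum of the graph plays no role. This is a statement about the best algorithm for that alphabet, not about the particular dynamics simulated in \cite{CFFZ}.

If instead every channel has a single receiver, the topology matters. Each channel of $\C(\Pa)$ meets exactly two classes. Adding up the rates on the boundaries of the classes, and comparing with partitions into two classes, gives
\[
\gamma=\frac12\min_{\emptyset\ne S\subsetneq V}\ \sum_{e\in\C(\{S,V\setminus S\})}R_e ,
\]
where both directions are counted. A ring of $N\ge3$ agents with $R$ bits per step in each direction has $\gamma=2R$. Two agents joined by a channel of $R$ bits and a return channel of one bit have $\gamma=(R+1)/2$, although their fault-free convergence cannot exceed one bit per step. The reason is that two copies of a word can be compared by sending either one of them.

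We finally show that checking one block at a time loses a fixed fraction of the data rate. Consider the directed ring with alphabets of size $M$, and data $d\in\{0,\dots,Q-1\}^N$. Agent $v$ holds $d_v$ and a claimed sum $\sigma_v$, and sees words $y_{v-1},y_v$ of $n$ symbols on its two channels. A \emph{certificate of length $n$} is a family of local tests on these four quantities, not necessarily linear, with two properties. For every $d$, some words make all the tests pass with $\sigma_v=\sum_wd_w$. Conversely, if all the tests pass, then $\sigma_v=\sum_wd_w$ for every $v$.

\begin{proposition}[Separate certificates]\label{prop:ring}
Every certificate on the directed ring satisfies
\[
\frac{\log_2Q}n\le\frac{2N}{3N-2}\,\log_2M .
\]
\end{proposition}
\begin{proof}
Fix passing words $Y(d)$ for every $d$. Suppose that $d$ and $d'$ have the same pair $(Y_{v-1},Y_v)$. In the passing configuration of $d$, give agent $v$ the datum $d'_v$ and the claimed sum $\sum_wd'_w$. All the tests still pass, so the two sums are equal and $d_v=d'_v$. Thus $(Y_{v-1},Y_v)$ determines both $d_v$ and $Z=\sum_wd_w\bmod Q$.

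For uniform $d$ it follows that
\[
\Ent(Y\mid Z)=(N-1)\log_2Q,\qquad \Ent(Y_{v-1},Y_v\mid Z)\le2n\log_2M-\log_2Q .
\]
Each word belongs to two of the $N$ pairs. Shearer's inequality \cite{CGFS} therefore gives $2\Ent(Y\mid Z)\le\sum_v\Ent(Y_{v-1},Y_v\mid Z)$, which is the claim.
\end{proof}
For large $N$, separate certificates thus verify at most about $\frac23\log_2M$ bits per step. With hosts and guests, the algorithm of Section~\ref{sec:algo} approaches $\log_2M$.

\section{Conclusions}\label{sec:outro}
When all the ratios $T_k/k$ are large, the ability of deterministic algorithms to recover average consensus is governed by the partition index $\gamma$. For broadcast networks it equals the data rate of a single agent, and the size and shape of the graph only contribute a latency. The optimal algorithm is not of the linear feedback form used in \cite{CFFZ}: it is designed for the network, relies on a common step count, and stores a growing number of digits.

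Several questions remain open. When $T_k/k$ is small, the time needed to recompute the sum is no longer negligible, and we have only the necessary condition of Theorem~\ref{th:nec}. That condition concerns deterministic algorithms and arbitrary undetected errors, and we make no claim for randomized coders or for signalled losses. It would also be useful to know whether $\gamma$ can be approached by identical agents which do not know the network.

\end{document}
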